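# Distributed Over-the-Air Computing with K−1 Transmit Antennas Attains Single-Link Diversity in Rayleigh Fading: Alignment Design and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed *over-the-air computing* (AirComp), $K$ full-duplex devices transmit at once and each receives the average of the others' data. Lin, Gong and Huang realize this with $N_t\ge K-1$ transmit antennas, one receive antenna, and an alignment factor shared by all receivers. We determine how far the reliability of this system can be improved under i.i.d. Rayleigh fading, global channel knowledge and a per-round power constraint. Their zero-forcing (ZF) and MMSE designs have diversity order $N_t-K+2$. We show that linear ZF with one alignment factor per receiver has order $N_t$, that of a single isolated link. For independent complex Gaussian data sent at one symbol per channel use, no scheme without relaying, linear or not, has a better outage exponent. With $d$ streams, $N_r\ge d$ receive antennas and $N_t\ge(K-1)d$, the optimal ZF diversity order is $(N_t-d+1)(N_r-d+1)$. When $N_r=d$, we find the optimal ZF order for every topology and every allocation of transmit antennas, as a count of variables minus equations minimized over subnetworks. Last, in the original system with $N_t=K-1$ and $K\to\infty$, individual factors reduce the typical ZF error by a factor of order $K$, which is the best possible order for ZF.

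## I. Introduction

Distributed optimization requires every device to aggregate the states of its peers in every round. Lin, Gong and Huang [1] proposed doing all $K$ aggregations in one transmission, using multicast beamforming and full-duplex radios. Their ZF design makes every link deliver the same gain $\sqrt\eta$, where $\eta$ is called the alignment factor.

The saving in latency appears to cost reliability. Each device inverts its channel to $K-1$ peers, and one nearly singular channel matrix forces $\eta$ down for the whole network. The probability that the normalized error exceeds $x$ then decays as $x^{-(N_t-K+2)}$, whereas serving the receivers one at a time gives $x^{-N_t}$. With the smallest array allowed in [1], $N_t=K-1$, the ZF error has infinite mean.

Such losses are familiar. In the broadcast channel, ZF precoding loses one order of diversity per additional user [2], and nonlinear lattice-reduction precoding recovers it [3]. Diversity under interference alignment is studied in [4], [5]. For AirComp with several receivers, individual receive combiners are already in use. Zhai, Yuan and Wang [6] compute them by alternating optimization, and Chen and Malitsky [7] apply them over several slots. Dong, Sun and Jafar [8] determine the degrees of freedom for two transmitters and two receivers. To our knowledge, the optimal diversity of one-step aggregation has not been determined.

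We show that the loss in [1] can be removed entirely by linear processing. If the channel matrix of a device has a near-null vector $y$, the receivers can agree on gains $v_1,\dots,v_K$ orthogonal to $y$, and each can undo its own gain. This fails only when the channels together force some $v_\ell$ to be nearly zero. The main task is to find the probability of that event. The contributions, all for i.i.d. Rayleigh fading with global channel knowledge, are as follows.

- *Optimal ZF diversity.* If $N_t\ge(K-1)d$ and $N_r\ge d$, all $K(K-1)$ links can be aligned with diversity order $(N_t-d+1)(N_r-d+1)$. This is optimal, and equals the order of $d$-stream beamforming on one link [9]. For $N_r=d$ we give the optimal order for arbitrary topologies and transmit arrays. Counting variables and equations is a known feasibility test in interference alignment [10], [11]. Here the margin by which the test is passed gives the exact diversity order.

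- *Optimality among nonlinear schemes.* In the system of [1], for $0<r<1$, the error of the new design exceeds $\mathrm{SNR}^{-r}$ with probability $\mathrm{SNR}^{-N_t(1-r)+o(1)}$. For independent complex Gaussian data, no scheme of the same rate without relaying has a larger exponent. No linear design with a common factor exceeds $(N_t-K+2)(1-r)$.

- *Typical error in large networks.* In the same system, with $m=N_t-K+2\ge1$ fixed and $K\to\infty$, the ZF error of [1] exceeds the ZF optimum by a factor of order $K^{1/m}$. A convex program over real gains in $[1/2,3/2]$ attains the optimal order.

Section II gives the model and Section III the design. Diversity is analyzed in Section IV and large networks in Section V. Section VI relates the results to distributed optimization, and Section VII concludes.

## II. Overview of Distributed AirComp

### A. System Model

There are $K\ge2$ transmitters. Transmitter $k$ has $N_k$ antennas and is heard by a nonempty finite set $S_k$ of receivers. Every receiver has $N_r$ antennas and hears at least one transmitter. The *complete network* has $K\ge3$, $S_k=\{1,\dots,K\}\setminus\{k\}$ and $N_k=N_t$.

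The channel of link $(k,\ell)$ is $H_{k\ell}\in\mathbb C^{N_k\times N_r}$, and we write $H_k=[H_{k\ell}]_{\ell\in S_k}$. All entries are independent $\mathcal{CN}(0,1)$, constant within a round, and known to all devices. In each slot, transmitter $k$ has a vector $s_k$ of $d\le\min\{N_k,N_r\}$ complex symbols. The symbols are independent, with zero mean and unit variance.

### B. Distributed AirComp Design

Transmitter $k$ sends $F_ks_k$, where $\|F_k\|_F^2\le P_0$ in every round. Receiver $\ell$ computes

$$
r_\ell=\frac1{K-1}U_\ell^H\Big(\sum_{k:\,\ell\in S_k}H_{k\ell}^HF_ks_k+w_\ell\Big),\qquad w_\ell\sim\mathcal{CN}(0,\sigma^2I),
$$

as an estimate of $\frac1{K-1}\sum_{k:\,\ell\in S_k}s_k$. The design is *zero-forcing* if

$$
U_\ell^HH_{k\ell}^HF_k=I_d\qquad\text{for all }k\text{ and }\ell\in S_k. \tag{1}
$$

The *basic system* is that of [1]: the complete network with $d=N_r=1$ and $m:=N_t-K+2\ge1$. The ZF and MMSE designs of [1] both use a *common factor*, meaning $U_\ell=\eta^{-1/2}$ for all $\ell$.

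### C. Performance Metric

Let $\mathrm{MSE}$ be the mean-squared error per slot, summed over receivers and conditioned on the channels. Put $\mathrm{SNR}=P_0/\sigma^2$. A solution of (1), rescaled to full power, has $\mathrm{MSE}=\mathcal E/\mathrm{SNR}$, where

$$
\mathcal E=\frac1{(K-1)^2}\Big(\sum_\ell\|U_\ell\|_F^2\Big)\max_k\|F_k\|_F^2 .
$$

Let $\mathcal E^\star$ be the infimum of $\mathcal E$ subject to (1), with $\mathcal E^\star=\infty$ if (1) has no solution. A ZF design has *diversity order* $\delta$ if $\Pr(\mathcal E>x)=x^{-\delta+o(1)}$ as $x\to\infty$.

In the basic system, let $M_k$ be $(H_k^HH_k)^{-1}$ with a zero $k$th row and column inserted. The least power with which device $k$ delivers gains $v\in\mathbb C^K$ to its peers is $v^HM_kv$. Hence $\mathcal E^\star$ is the infimum of

$$
\mathcal E(v)=\frac1{(K-1)^2}\Big(\sum_\ell|v_\ell|^{-2}\Big)\max_kv^HM_kv. \tag{2}
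$$

We use the following Wishart identity. If $H$ is an $a\times b$ standard complex Gaussian matrix, $a\ge b$, and $e$ is a fixed unit vector, then $1/(e^H(H^HH)^{-1}e)$ has the $\mathrm{Gamma}(a-b+1)$ law. The ZF design of [1] takes $v\propto\mathbf 1$, so its error is

$$
\mathcal E_{\rm c}=\frac{K}{(K-1)\min_k\gamma_k},\qquad \gamma_k\ \text{i.i.d. }\mathrm{Gamma}(m). \tag{3}
$$

Its diversity order is therefore $m$.

Except in Section V and Appendix F, the positive constants $c,C$ may depend on the topology, the antenna numbers and $d$. They depend on nothing else.

## III. Zero-Forcing Design with Individual Alignment Factors

### A. Aligned Beamforming

Fix $Q\in\mathbb C^{N_r\times d}$ with orthonormal columns. Define the *aligned subspace* $\mathcal P\subset\bigoplus_k\mathbb C^{N_k}$ as the set of $p=(p_k)$ such that, at every receiver $\ell$, the vector $Q^HH_{k\ell}^Hp_k$ is the same for all $k$ that it hears. Denote this vector by $B_\ell p$. This defines a linear map $B_\ell:\mathcal P\to\mathbb C^d$. The weakest available gain is

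$$
g(Q)=\min_\ell\ \min_{\|e\|=1}\|B_\ell^He\|.
$$

**Proposition 1.** *If $g(Q)>0$, let the columns of the stacked precoder $F=(F_k)_k$ be independent standard Gaussian vectors in $\mathcal P$, and put $U_\ell=Q(B_\ell F)^{-H}$. Then (1) holds almost surely, and $\mathcal E\le C/g(Q)^2$ with probability at least $1/2$. Conversely, if $N_r=d$, then $\mathcal E^\star\ge c/g(I)^2$.*

The gain has a dual description. A *certificate for $(\ell,e)$* is an array of blocks $y_{kj}\in\mathbb C^d$, $j\in S_k$, such that

$$
\sum_{k:\,j\in S_k}y_{kj}=\begin{cases}e,&j=\ell,\\0,&j\ne\ell.\end{cases} \tag{4}
$$

Write $y_k=(y_{kj})_{j\in S_k}$, and let $Qy_k$ denote $Q$ applied to each block.

**Lemma 1.** *The minimum of $\sum_k\|H_kQy_k\|^2$ over certificates for $(\ell,e)$ equals $\|B_\ell^He\|^2$.*

*Proof of Proposition 1 and Lemma 1.* See Appendix A.

To exploit spare receive antennas, it suffices to choose $Q$ from a fixed finite codebook.

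**Lemma 2.** *There is a finite set $\mathcal Q$ of $N_r\times d$ matrices with orthonormal columns that has the following property. For any subspaces $Y_k\subset(\mathbb C^{N_r})^{S_k}$ of dimension at most $N_r-d$, some $Q\in\mathcal Q$ satisfies*

$$
\operatorname{dist}(Qz,Y_k)\ge c\|z\|\qquad\text{for all }k\text{ and }z\in(\mathbb C^d)^{S_k}.
$$

*Proof.* See Appendix B.

For $N_r=d$ we take $\mathcal Q=\{I\}$.

> **Algorithm 1 (aligned ZF beamforming).** Choose $Q\in\mathcal Q$ maximizing $g(Q)$. If $g(Q)=0$, declare failure and set $\mathcal E=\infty$. Otherwise repeat the draw of Proposition 1 until $\mathcal E\le C/g(Q)^2$. This takes at most two draws on average.

### B. Weighted Centroid Beamforming

In the basic system the design has a closed form. Put $M=\sum_kM_k$. The smallest element of $\mathcal P$ with gain vector $v$ has squared norm $v^HMv$. The gains drawn in Proposition 1 are therefore distributed as $v\sim\mathcal{CN}(0,M^{-1})$, and they are delivered with least power by

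$$
p_k=\sum_{\ell\ne k}v_\ell\,\big[H_k(H_k^HH_k)^{-1}\big]_\ell ,
$$

where $[\cdot]_\ell$ is the column belonging to receiver $\ell$. That receiver divides its signal by $v_\ell$. Thus the centroid beamformer of [1] is replaced by a weighted one, with the same antennas and the same number of slots.

## IV. Diversity Analysis

### A. Optimal Zero-Forcing Diversity

For a set $J$ of transmitters, let $S(J)=\bigcup_{k\in J}S_k$ and define

$$
\varphi(J)=\sum_{k\in J}N_k+d\,|S(J)|-d\sum_{k\in J}|S_k|,\qquad
\Delta=\min_{J\ne\emptyset}\varphi(J)-d+1 .
$$

For one stream of the subnetwork $J$, the quantity $\varphi(J)$ is the number of beamformer entries and received gains minus the number of alignment equations.

**Theorem 1 (Optimal Diversity).** *Let $t=N_r-d+1$. For every network in Section II and all sufficiently large $x$, the following hold.*

*(a) If $\Delta\ge1$, Algorithm 1 satisfies $\Pr(\mathcal E>x)\le x^{-t\Delta}(\log x)^C$.*

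*(b) $\Pr(\mathcal E^\star>x)\ge c\,x^{-t(\min_kN_k-d+1)}$.*

*(c) Let $N_r=d$. If $\Delta\ge1$, then $\Pr(\mathcal E^\star>x)\ge c\,x^{-\Delta}$, so the optimal ZF diversity order is exactly $\Delta$. If $\Delta\le0$, then (1) almost surely has no solution.*

*Proof.* See Appendices C and D.

**Corollary 1.** *Consider the complete network with $N_t,N_r\ge d$.*

*(a) If $\max\{N_t,N_r\}\ge(K-1)d$, the optimal ZF diversity order is*

$$
(N_t-d+1)(N_r-d+1).
$$

*(b) If $N_r=d$, it is $\min\{N_t,\ K(N_t-(K-2)d)\}-d+1$ when this number is positive. Otherwise ZF is almost surely infeasible.*

*Proof.* We have $\varphi(J)=N_t$ for $|J|=1$, and $\varphi(J)=dK+|J|(N_t-(K-1)d)$ for $|J|\ge2$. If $N_t\ge(K-1)d$, a singleton minimizes $\varphi$, so the exponents in Theorem 1(a) and (b) agree. Otherwise a singleton or the full set minimizes $\varphi$. Together with Theorem 1(c), these two cases give (b). Finally, taking the adjoint of (1) exchanges transmitters and receivers and changes $\mathcal E$ by a factor of at most $K$. This covers $N_r\ge(K-1)d$. ∎

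As a check, take two transmitters heard by the same two receivers, with $N_r=d$. Then $\Delta\ge1$ reads $d\le\min\{N_1,N_2,(N_1+N_2)/3\}$, which is consistent with the degrees of freedom found in [8].

### B. Comparison with MMSE and Nonlinear Schemes

To compare with designs that do not satisfy (1), we let the target error decrease with the SNR, in the manner of the diversity–multiplexing tradeoff [12].

A *one-step scheme* for the basic system conveys $D$ symbols per device in $D$ slots, for any $D$. Each device transmits an arbitrary function of its own symbols and the channels, with expected energy at most $DP_0$ for every channel realization. Each receiver applies an arbitrary function to its observations, its own symbols and the channels. Devices do not relay what they hear.

**Theorem 2 (Diversity–Accuracy Tradeoff).** *Consider the basic system. Fix $0<r<1$ and let $p_{\rm out}=\Pr(\mathrm{MSE}>\mathrm{SNR}^{-r})$. As $\mathrm{SNR}\to\infty$, the following hold.*

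*(a) Algorithm 1 has $p_{\rm out}=\mathrm{SNR}^{-N_t(1-r)+o(1)}$.*

*(b) For independent $\mathcal{CN}(0,1)$ symbols, every one-step scheme has $p_{\rm out}\ge c\,\mathrm{SNR}^{-N_t(1-r)}$.*

*(c) Every linear design with a common factor has $p_{\rm out}\ge c\,\mathrm{SNR}^{-m(1-r)}$. The ZF and MMSE designs of [1] attain this order.*

*Proof.* See Appendix E.

**Remark 1.** The exponents in Theorems 1 and 2 hold for every nondegenerate jointly Gaussian channel law, including correlated Rician fading with path loss. The density of such a law lies between constant multiples of two centered i.i.d. Gaussian densities, and scaling all channels only rescales the SNR. For the Rician example of [1] with $K=5$ and $N_t=4$, the diversity order rises from $1$ to $4$.

## V. AirComp Error in Large Networks

Individual factors also reduce the error on typical channels, and moderate real gains suffice for this purpose. In the basic system, let $v^+$ solve the convex program

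$$
\min_{v\in[1/2,\,3/2]^K}\ \max_k\ v^HM_kv. \tag{P1}
$$

**Theorem 3 (Error Scaling).** *In the basic system, fix $m\ge1$ and let $K\to\infty$. There are a constant $c_m>0$ and an absolute constant $C$ such that, for every $x>0$:*

*(a) $\Pr(\mathcal E_{\rm c}\le xK^{1/m})\to\exp(-x^{-m}/m!)$;*

*(b) $\Pr(\mathcal E^\star\ge c_m)\to1$;*

*(c) $\limsup_K\Pr(\mathcal E(v^+)>x)\le C/\sqrt x$.*

*Proof.* See Appendix F.

Hence $\mathcal E_{\rm c}/\mathcal E^\star$ is of order $K^{1/m}$ in probability, and of order $K$ when $N_t=K-1$. Using the better of (P1) and Algorithm 1 in each round gives both the optimal diversity order and the optimal order of the typical ZF error.

## VI. Application to Distributed Optimization

The ZF convergence bound in [1, Theorem 1] depends on the worst of the $N$ rounds. Up to logarithms and factors independent of $N$, its channel term is

$$
\Theta_N=\Big(\frac1N\max_{n\le N}\mathrm{MSE}(n)\Big)^{1/2}.
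$$

That analysis uses two properties of the aggregate: it is unbiased, and its noise has a bounded second moment. Algorithm 1 has both, with $\mathrm{MSE}$ in place of $\mathrm{MSE}/K$ as the per-device bound.

**Corollary 2.** *Consider the basic system with independent channels across rounds, fixed SNR and fixed data variance. In probability, $\Theta_N=N^{-1/2+1/(2m)+o(1)}$ for the ZF design of [1], and $\Theta_N=N^{-1/2+1/(2N_t)+o(1)}$ for Algorithm 1. No ZF design has a smaller exponent.*

*Proof.* The maximum of $N$ i.i.d. variables with tail $x^{-\delta+o(1)}$ is $N^{1/\delta+o(1)}$ in probability. Apply this to $\mathcal E_{\rm c}$, $\mathcal E$ and $\mathcal E^\star$. ∎

For $N_t=K-1$, the first exponent is zero and the second is negative. The corollary concerns this convergence bound, and is not a lower bound on the optimization error.

## VII. Concluding Remarks

In the system of [1], performing all aggregations at once costs no diversity. The loss of $K-2$ orders comes from sharing the alignment factor, and a linear design removes it.

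Two questions remain open here. When $N_r>d$ and both arrays have fewer than $(K-1)d$ antennas, the bounds in Theorem 1 need not meet. Also, Algorithm 1 uses global channel knowledge, which [1] assumes, although the ZF design of [1] needs only local channels and one shared scalar. We do not know how much channel information must be shared to reach diversity order $N_t$.

## Appendix

### A. Proof of Proposition 1 and Lemma 1

Put $V_\ell=B_\ell F$. Then $V_\ell=(B_\ell B_\ell^H)^{1/2}G_\ell$, where $G_\ell$ is a $d\times d$ standard Gaussian matrix. So $V_\ell$ is almost surely invertible, and $U_\ell^HH_{k\ell}^HF_k=V_\ell^{-1}V_\ell=I$. Moreover, $\|U_\ell\|_F\le\|G_\ell^{-1}\|_F/g(Q)$. By a union bound, $\|F\|_F$ and all $\|G_\ell^{-1}\|_F$ are at most $C$ with probability at least $1/2$. This proves the first claim.

If $N_r=d$, then (1) forces $H_{k\ell}^HF_k=U_\ell^{-H}$. So the columns of $F$ lie in the aligned subspace for $Q=I$, and $U_\ell F^HB_\ell^H=I$. For every unit vector $e$ we get $1\le\|U_\ell\|\,\|F\|\,\|B_\ell^He\|$, which gives $\mathcal E^\star\ge c/g(I)^2$.

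For Lemma 1, put $T_Hy=(H_kQy_k)_k$. Then

$$
\langle T_Hy,p\rangle=\sum_j\ \sum_{k:\,j\in S_k}\langle y_{kj},Q^HH_{kj}^Hp_k\rangle .
$$

This vanishes for all certificates with $e=0$ exactly when $p\in\mathcal P$. Hence $T_H$ maps those certificates onto $\mathcal P^\perp$. For a certificate for $(\ell,e)$ and $p\in\mathcal P$, the sum equals $\langle e,B_\ell p\rangle$. So $T_H$ maps the certificates for $(\ell,e)$ onto $B_\ell^He+\mathcal P^\perp$, whose shortest element is $B_\ell^He$. ∎

### B. Proof of Lemma 2

We may enlarge each $Y_k$ to dimension exactly $N_r-d$. Start with $E=\mathbb C^{N_r}$. From each nonzero intersection $Y_k\cap E^{S_k}$, pick a nonzero vector and one of its nonzero blocks. Replace $E$ by a hyperplane of $E$ containing none of these blocks. Every nonzero intersection loses at least one dimension.

After $N_r-d$ steps, $\dim E=d$ and all intersections are zero. An orthonormal basis $Q$ of $E$ then satisfies the required inequality with some positive constant. The same $Q$, with half that constant, serves all nearby tuples $(Y_k)$. The tuples form a compact product of Grassmannians, so finitely many $Q$ suffice. ∎

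### C. Proof of Theorem 1(a)

We round a certificate to a lattice and take a union bound, as is customary for near-null vectors of random matrices [13]. The components $y_k$ can have very different sizes, and ordering them by size produces the function $\varphi$.

Let $R$ be a large integer. Let $E_R$ be the set of $e\in\mathbb Z[\mathrm i]^d$ with one coordinate equal to $R$ and all coordinates of modulus at most $R+1$. Then $|E_R|\le CR^{2(d-1)}$. Let $\mathcal Z_R$ be the set of certificates with entries in $\mathbb Z[\mathrm i]$ for some $\ell$ and some $e\in E_R$. This set does not depend on the channels. Write $\langle z\rangle=\max\{1,\|z\|\}$.

*Step 1: rounding.* Suppose that $g(Q)\le1/R$ and that $\|H_k\|\le\log R$ for all $k$. We claim that some $z\in\mathcal Z_R$ satisfies

$$
\|H_kQz_k\|\le C\log R\qquad\text{for all }k. \tag{5}
$$

Lemma 1 gives a unit vector $e$ and a certificate $y$ with $\|H_kQy_k\|\le1/R$. Multiply both by a scalar so that a largest coordinate of $e$ becomes $R$. The scalar has modulus at most $R\sqrt d$, so now $\|H_kQy_k\|\le\sqrt d$. Round $e$ and $y$ to the nearest Gaussian integers. For each receiver, change one block by a bounded amount to restore (4). The result $z$ has $\|z_k-y_k\|\le C$, which gives (5).

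*Step 2: counting.* We claim that

$$
\sum_{z\in\mathcal Z_R}\ \prod_k\langle z_k\rangle^{-2N_k}\le CR^{-2\Delta}(\log R)^{K-1}. \tag{6}
$$

Fix $(\ell,e)$ and powers of two $R_k\ge1$, and consider the terms with $R_k\le\langle z_k\rangle<2R_k$. Relabel the transmitters so that $R_1\ge\dots\ge R_K$. Put $R_{K+1}=1$, $J_0=\emptyset$ and $J_k=\{1,\dots,k\}$. By (4), there are no such terms unless $R_1\ge R/(2K)$.

For each receiver $j$, equation (4) determines the block $z_{kj}$ with the smallest $k$ from the other blocks. Transmitter $k$ thus has $|S(J_k)|-|S(J_{k-1})|$ determined blocks. Each of its remaining blocks takes at most $CR_k^{2d}$ values. The terms under consideration therefore sum to at most

$$
C\prod_kR_k^{-2(\varphi(J_k)-\varphi(J_{k-1}))}
=C\prod_k\Big(\frac{R_k}{R_{k+1}}\Big)^{-2\varphi(J_k)}
\le CR_1^{-2(\Delta+d-1)} .
$$

Given the largest scale $R_1$, there are at most $C(\log 2R_1)^{K-1}$ choices of the other scales and their order. Since $\Delta+d-1\ge1$, summing over powers of two $R_1\ge R/(2K)$ gives at most $CR^{-2(\Delta+d-1)}(\log R)^{K-1}$. Summing over $(\ell,e)$ proves (6).

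*Step 3: union bound.* Call a sequence $(Q_i,z^i)_{i=1}^t$ in $\mathcal Q\times\mathcal Z_R$ *separated* if, for all $i$ and $k$,

$$
\operatorname{dist}\big(Q_iz_k^i,\ \operatorname{span}\{Q_jz_k^j:j<i\}\big)\ge c\|z_k^i\|,
$$

with $c$ from Lemma 2. The separated sequences form a countable set that does not depend on the channels.

Suppose that $\max_{Q\in\mathcal Q}g(Q)\le1/R$ and $\max_k\|H_k\|\le\log R$. The spans above have dimension at most $t-1=N_r-d$. So we can alternately choose $Q_i$ by Lemma 2 and $z^i$ by Step 1. This produces a separated sequence all of whose members satisfy (5).

Now fix a separated sequence. Conditionally on $H_kQ_jz_k^j$ for $j<i$, the vector $H_kQ_iz_k^i\in\mathbb C^{N_k}$ is Gaussian with covariance at least $c^2\|z_k^i\|^2I$. It satisfies (5) with conditional probability at most $(C\log R/\langle z_k^i\rangle)^{2N_k}$. This follows by bounding the density when $z_k^i\ne0$, and is trivial when $z_k^i=0$.

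The matrices $H_k$ are independent, so these bounds multiply over $i$ and $k$. Summing over sequences and using (6),

$$
\Pr\Big(\max_{Q\in\mathcal Q}g(Q)\le\frac1R\Big)\le R^{-2t\Delta}(\log R)^C+\Pr\big(\max_k\|H_k\|>\log R\big).
$$

The last term is at most $Ce^{-c(\log R)^2}$. Algorithm 1 has $\mathcal E\le C/\max_Qg(Q)^2$, so taking $R=\lfloor\sqrt{x/C}\rfloor$ completes the proof. ∎

### D. Proof of Theorem 1(b) and (c)

We use the *tube bound*: if $\Sigma$ is a compact coordinate ball in a complex submanifold of codimension at most $\kappa$, then its $\rho$-neighborhood has Gaussian probability at least $c\rho^{2\kappa}$ for small $\rho$. This follows by straightening the submanifold in local coordinates.

*Part (b).* Equation (1) gives $1\le\|U_\ell\|\,\|F_k\|\,\sigma_d(H_{k\ell})$, where $\sigma_d$ is the $d$th largest singular value. The matrices of rank $d-1$ form a manifold of codimension $(N_k-d+1)t$. Apply the tube bound with $\rho=c/\sqrt x$, for a transmitter with the fewest antennas.

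*Part (c), $\Delta\ge1$.* Take $Q=I$, a set $J$ minimizing $\varphi$, and $\ell\in S(J)$. Let $\mathcal Y$ be the vector space of certificates for $(\ell,e)$, with $e\in\mathbb C^d$ arbitrary, such that $y_k=0$ for $k\notin J$. On $\mathcal Y$, the map $T_H$ is an $a\times b$ matrix depending linearly on $H$, where

$$
a=\sum_{k\in J}N_k,\qquad b=d\sum_{k\in J}|S_k|-d|S(J)|+d,\qquad a-b+1=\Delta .
$$

Non-injective $a\times b$ matrices form an irreducible variety of codimension $\Delta$. The algebraic set $Z=\{H:T_H\text{ is not injective on }\mathcal Y\}$ is its preimage under a linear map and contains $0$. By the affine dimension theorem, $Z$ has codimension at most $\Delta$.

Let $Z_0\subset Z$ be the closed algebraic set on which some nonzero $y\in\mathcal Y$ with $e=0$ satisfies $T_Hy=0$. Group these vectors $y$ by their support $J'=\{k:y_k\ne0\}$. Up to scaling, those with support $J'$ form a set of dimension at most $d\sum_{k\in J'}|S_k|-d|S(J')|-1$. Each imposes $\sum_{k\in J'}N_k$ independent linear conditions on $H$. Hence $Z_0$ has codimension at least $\min_{J'\neq\emptyset}\varphi(J')+1>\Delta$.

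It follows that $Z\setminus Z_0$ contains a compact coordinate ball $\Sigma$ of a submanifold of codimension at most $\Delta$. By compactness, every unit kernel vector $y\in\mathcal Y$ at a point of $\Sigma$ has $\|e\|\ge c$. If $H$ is within distance $\rho$ of that point, then $\|T_Hy\|\le C\rho$. Lemma 1 gives $g(I)\le C\rho$, and Proposition 1 gives $\mathcal E^\star\ge c\rho^{-2}$. The tube bound proves the claim.

*Part (c), $\Delta\le0$.* We follow the dimension argument used for interference alignment in [11]. Take $J\ne\emptyset$ with $\varphi(J)<d$, and let $\nu$ be the dimension of the space of channels. Consider all tuples $(H,(F_k)_{k\in J},(U_\ell^H)_{\ell\in S(J)})$ satisfying (1) on the links leaving $J$.

The matrices $F_k$ and $U_\ell$ have rank $d$. Given them, each link imposes $d^2$ independent affine conditions on its own channel. So the tuples form a variety of dimension $\nu+d\varphi(J)$. Every nonempty fiber over $H$ has dimension at least $d^2$, because the substitution $(F_k,U_\ell^H)\mapsto(F_kA,A^{-1}U_\ell^H)$ preserves (1) for invertible $A$. The feasible channels therefore lie in a set of dimension at most $\nu+d\varphi(J)-d^2<\nu$, which has probability zero. ∎

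### E. Proof of Theorem 2

Part (a) is Theorem 1 with $x=\mathrm{SNR}^{1-r}$.

For (b), fix a link $(k,\ell)$ and reveal all symbols except those of device $k$ to receiver $\ell$. Its observations then carry at most $D\log(1+\mathrm{SNR}\|H_{k\ell}\|^2)$ nats about the $D$ remaining symbols. The Gaussian rate–distortion bound gives

$$
\mathrm{MSE}\ge\frac{1}{(K-1)^2\,(1+\mathrm{SNR}\|H_{k\ell}\|^2)} .
$$

At high SNR, an outage therefore occurs whenever $\|H_{k\ell}\|^2\le c\,\mathrm{SNR}^{r-1}$. This event has probability at least $c\,\mathrm{SNR}^{-N_t(1-r)}$.

For (c), a common-factor design with beamformers $p_k$ has

$$
(K-1)^2\,\mathrm{MSE}=\sum_k\|H_k^Hp_k/\sqrt\eta-\mathbf 1\|^2+K\sigma^2/\eta .
$$

Let $s$ be the smallest singular value of $H_1$, and $y$ a corresponding unit right singular vector. Then

$$
|y^H\mathbf 1|\le\|H_1^Hp_1/\sqrt\eta-\mathbf 1\|+s\sqrt{P_0/\eta}\le(K-1)\sqrt{\mathrm{MSE}}\,\big(1+s\sqrt{\mathrm{SNR}}\big).
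$$

By unitary invariance, the direction of $y$ is uniform and independent of $s$. So $|y^H\mathbf 1|\ge1$ with positive probability, independently of $s$. The tube bound gives $\Pr(s\le\rho)\ge c\rho^{2m}$. Taking $\rho=c\,\mathrm{SNR}^{(r-1)/2}$ proves the lower bound. By (3), the ZF design of [1] attains this order. The MMSE design does too, since its error is no larger. ∎

### F. Proof of Theorem 3

In this appendix, constants do not depend on $K$. Put $n=K-1$. Part (a) follows from (3) and $\Pr(\gamma_k\le u)\sim u^m/m!$ as $u\to0$. For the other parts we use three known facts.

1. For $\epsilon>0$ and $a\ge b$, the singular values of an $a\times b$ standard complex Gaussian matrix lie within $\sqrt b+\epsilon\sqrt a$ of $\sqrt a$, except with probability exponentially small in $a$ [14, Sec. 6.2].
2. For fixed $m$ and $j$, $n$ times the $j$th smallest eigenvalue of $H_k^HH_k$ converges in distribution to a finite random variable [15].
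3. If $\varepsilon_\ell$ are independent random signs and $\psi$ is $L$-Lipschitz, then for any real functions $b$ and $s_\ell$ [16, Lemma 5],
$$
\mathbb E\sup_a\Big[b(a)+\sum_\ell\varepsilon_\ell\psi(s_\ell(a))\Big]\le\mathbb E\sup_a\Big[b(a)+L\sum_\ell\varepsilon_\ell s_\ell(a)\Big].
$$

Let $\mu_{k1}\ge\dots\ge\mu_{kn}$ be the nonzero eigenvalues of $M_k$, and put $\Lambda_k=\operatorname{diag}(\mu_{ki})$. The eigenvectors are Haar distributed and independent of $\Lambda_k$. We may therefore generate them by Gram–Schmidt from a matrix $\Gamma_k\in\mathbb C^{K\times n}$, independent of $\Lambda_k$, whose $k$th row is zero and whose other entries are i.i.d. $\mathcal{CN}(0,1)$. Let $\Gamma_{kj}$ consist of its first $j$ columns, and let $\Pi_{kj}$ be the projection onto their span.

*Part (b).* In (2), $\sum_\ell|v_\ell|^{-2}\ge K^2/\|v\|^2$, and the maximum is at least the average. Hence $\mathcal E^\star\ge\lambda_{\min}(M)/K$.

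By Fact 2, $\mu_{k4}\ge cn$ with probability at least $3/4$ for large $n$, where $c$ depends on $m$. The following statements thus hold with probability tending to one. We can choose, from the eigenvalues alone, a set $J$ of $\lceil K/2\rceil$ devices with $\mu_{k4}\ge cn$. By Fact 1, $\|\Gamma_{k4}\|^2\le2n$ for all $k$. Therefore

$$
M\succeq cn\sum_{k\in J}\Pi_{k4}\succeq\frac c2\sum_{k\in J}\Gamma_{k4}\Gamma_{k4}^H .
$$

The matrix $[\Gamma_{k4}]_{k\in J}$ has $K$ rows and at least $2K$ columns. It has one prescribed zero per column and at most four per row. Filling these with independent Gaussians changes it by $O(\sqrt{\log K})$ in operator norm. By Fact 1, its smallest singular value is at least $\sqrt K/3$. So $\lambda_{\min}(M)\ge cK/18$, which proves (b).

*Part (c).* Discarding antennas can only increase the value of (P1), so in bounding that value we take $N_t=n$. Deleting $j$ columns of $H_k$ leaves an $n\times(n-j)$ Gaussian matrix $H'$. By Cauchy interlacing,

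$$
\mu_{k,j+1}\le\|(H'^HH')^{-1}\|,\qquad\sum_{i>j}\mu_{ki}\le\operatorname{tr}(H'^HH')^{-1}. \tag{7}
$$

*Step 1: reduction to Gaussian directions.* Let $h=\lfloor n/2\rfloor$. By Fact 1 and (7), with probability tending to one, $\Gamma_{kh}^H\Gamma_{kh}\succeq cnI$ and $\mu_{k,h+1}\le C/n$ for all $k$. On this event, $\Pi_{kj}\preceq(C/n)\Gamma_{kj}\Gamma_{kj}^H$ for $j\le h$, and

$$
M_k\preceq\sum_{j\le h}(\mu_{kj}-\mu_{k,j+1})\Pi_{kj}+\mu_{k,h+1}I\preceq\frac Cn\big(\Gamma_k\Lambda_k\Gamma_k^H+I\big).
$$

Since $\sum_\ell v_\ell^{-2}\le4K$ in (P1), it follows that $\mathcal E(v^+)\le C(X^2/n^2+1/n)$, where

$$
X=\min_{v\in[1/2,\,3/2]^K}\max_k\|\Lambda_k^{1/2}\Gamma_k^Hv\|.
$$

By Markov's inequality, it suffices to prove $\mathbb EX\le Cn$.

*Step 2: duality and comparison.* Define

$$
\mathcal A=\Big\{a=(a_k):\sum_k\|\Lambda_k^{-1/2}a_k\|\le1\Big\},\qquad
s_\ell(a)=\operatorname{Re}\sum_k(\Gamma_ka_k)_\ell,\qquad f(s)=s-\frac{|s|}2 .
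$$

The minimax theorem gives $X=\max_{a\in\mathcal A}\sum_\ell f(s_\ell(a))$.

Condition on the eigenvalues. The processes $s_\ell$ are independent, and $s_\ell(a)$ is centered normal with variance $(\|a\|^2-\|a_\ell\|^2)/2$. Using $\sqrt u\ge u$ on $[0,1]$,

$$
\sum_\ell\mathbb Ef(s_\ell(a))=-\frac1{2\sqrt\pi}\sum_\ell\sqrt{\|a\|^2-\|a_\ell\|^2}\le-\frac{n\|a\|}4 .
$$

Symmetrization, followed by Fact 3 for the $3$-Lipschitz function $2f$, gives

$$
\mathbb EX\le\mathbb E\sup_{a\in\mathcal A}\Big[2\sum_\ell\varepsilon_\ell f(s_\ell(a))-\frac{n\|a\|}4\Big]\le3\sqrt n\ \mathbb EW,
$$

where

$$
W=\sup_{a\in\mathcal A}\Big[\operatorname{Re}\langle\xi,a\rangle-\frac{\sqrt n\,\|a\|}{12}\Big].
$$

Here the vectors $\xi_k=\Gamma_k^H\varepsilon/\sqrt n$ are independent standard Gaussians, independent of the eigenvalues. It remains to show that $\mathbb EW\le C\sqrt n$, now averaging over the eigenvalues as well.

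*Step 3: removing the largest eigenvalues.* Put $\tau_{kj}=\sum_{i>j}\mu_{ki}|\xi_{ki}|^2$, and let $L\ge1$. By the Wishart identity, $\tau_{k0}$ is distributed as a ratio of independent $\mathrm{Gamma}(n)$ and $\mathrm{Gamma}(1)$ variables. Hence $\Pr(\tau_{kj}>Ln)\le1/L$ for all $j$.

The trace in (7) is a sum of at most $n$ reciprocals of $\mathrm{Gamma}(j+1)$ variables. For $j\ge32$, Minkowski's inequality, applied first over $\xi$ and then over the eigenvalues, gives $\|\tau_{kj}\|_{L^{16}}\le Cn/j$. So for these $j$,

$$
\Pr(\tau_{kj}>Ln)\le\Big(\frac C{Lj}\Big)^{16}.
$$

Let $j_k$ be the least $j\ge0$ with $\tau_{kj}\le Ln$, and put

$$
\zeta_k=\sum_{i\le j_k}|\xi_{ki}|^2=\sum_{j=0}^{n-1}|\xi_{k,j+1}|^2\,\mathbf 1\{\tau_{kj}>Ln\}.
$$

By the inequalities of Minkowski and Hölder,

$$
\|\zeta_k\|_{L^4}\le C\sum_j\Pr(\tau_{kj}>Ln)^{1/8}\le CL^{-1/8}.
$$

Fix an absolute constant $L$ that makes this at most $10^{-3}$. The $\zeta_k$ are independent, so by the fourth-moment inequality $\sum_k\zeta_k\le n/144$, except with probability $C/K^2$. On this event, splitting each $\xi_k$ after coordinate $j_k$ gives, for all $a\in\mathcal A$,

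$$
\operatorname{Re}\langle\xi,a\rangle\le\Big(\sum_k\zeta_k\Big)^{1/2}\|a\|+\max_k\sqrt{\tau_{kj_k}}\le\frac{\sqrt n\,\|a\|}{12}+\sqrt{Ln}.
$$

Thus $W\le\sqrt{Ln}$ on this event.

In all cases $W\le\max_k\sqrt{\tau_{k0}}$. Since $\mathbb E\tau_{k0}^{3/4}\le Cn^{3/4}$, this maximum has $L^{3/2}$ norm at most $CK^{2/3}\sqrt n$. By Hölder's inequality, the exceptional event contributes at most $CK^{2/3}\sqrt n\,(K^{-2})^{1/3}=C\sqrt n$ to $\mathbb EW$. This proves (c). ∎

## References

[1] Z. Lin, Y. Gong and K. Huang, "Distributed over-the-air computing for fast distributed optimization: Beamforming design and convergence analysis," arXiv:2204.06876, 2022.

[2] A. H. Mehana and A. Nosratinia, "Diversity of MIMO linear precoding," *IEEE Trans. Inf. Theory*, 2014.

[3] M. Taherzadeh, A. Mobasher and A. K. Khandani, "Communication over MIMO broadcast channels using lattice-basis reduction," *IEEE Trans. Inf. Theory*, 2007.

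[4] M. Guillaud, "Receive diversity and ergodic performance of interference alignment on the MIMO Gaussian interference channel," arXiv:1006.4509, 2010.

[5] L. Li and H. Jafarkhani, "Maximum-rate transmission with improved diversity gain for interference networks," arXiv:1304.5574, 2013.

[6] Z. Zhai, X. Yuan and X. Wang, "Decentralized federated learning via MIMO over-the-air computation: Consensus analysis and performance optimization," arXiv:2310.05075, 2023.

[7] Z. Chen and Y. Malitsky, "Over-the-air computation with multiple receivers: A space-time approach," arXiv:2208.11751, 2022.

[8] Y. Dong, H. Sun and S. A. Jafar, "Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers," arXiv:2606.06770, 2026.

[9] E. Sengul, E. Akay and E. Ayanoglu, "Diversity analysis of single and multiple beamforming," *IEEE Trans. Commun.*, 2006.

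[10] C. M. Yetis, T. Gou, S. A. Jafar and A. H. Kayran, "On feasibility of interference alignment in MIMO interference networks," *IEEE Trans. Signal Process.*, 2010.

[11] G. Bresler, D. Cartwright and D. Tse, "Feasibility of interference alignment for the MIMO interference channel," *IEEE Trans. Inf. Theory*, 2014.

[12] L. Zheng and D. Tse, "Diversity and multiplexing: A fundamental tradeoff in multiple-antenna channels," *IEEE Trans. Inf. Theory*, 2003.

[13] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, 2008.

[14] G. Aubrun and S. J. Szarek, *Alice and Bob Meet Banach*, American Mathematical Society, 2017.

[15] J. A. Ramírez and B. Rider, "Diffusion at the random matrix hard edge," *Commun. Math. Phys.*, 2009.

[16] R. Meir and T. Zhang, "Generalization error bounds for Bayesian mixture algorithms," *J. Mach. Learn. Res.*, 2003.
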